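# Optimal Failure Exponent Rate of Finite-Mode Hybrid Kinematic Pose Control under Gaussian Noise and Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how reliably a switching logic can stabilize a kinematic rigid body whose pose is read every $\tau$ seconds with independent Gaussian errors. We consider all controllers whose only memory is a mode with $N$ values, whose mean angular velocity is at most $\bar\omega$, and whose twist has bounded mean square. For small $\tau$, from the worst initial pose and mode, the attitude misses its target at time $t$ with probability at least
$$\exp\Big(-(N-1)\frac{\bar\omega t+\varphi}{2\sigma}L-o(L)\Big),\qquad L=\sqrt{2\log(1/\tau)},$$
where $\sigma$ is the attitude noise level and $\varphi$ is the angular tolerance. This decays more slowly than any power of $\tau$. With a sufficient mean-square budget, the coefficient of $t$ is optimal, and for $N=2$ it is approached by hysteresis with a threshold that depends on $\tau$. A controller that is not retuned as $\tau\to0$ has worst-case failure probability tending to one. Finally, on a bounded set of initial positions and with a large enough budget, two modes achieve any coefficient by coupling translation into the switching logic.

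## 1. Introduction

Feedback design for rigid bodies is constrained by the topology of the configuration space. No continuous vector field on $\mathrm{SO}(3)$ or $\mathrm{SE}(3)$ has a globally asymptotically stable equilibrium [1]. Sign-based laws restore global convergence, but small measurement errors can trap them near a half-turn. The accepted remedy is a logic variable with hysteresis. It was developed for unit quaternions by Mayhew, Sanfelice and Teel [2], and for unit dual quaternions by Kussaba, Figueredo, Ishihara and Adorno [3]. Logics of this kind remain standard in attitude and pose control [4, 5, 6].

The robustness result [3, Theorem 6] concerns small bounded perturbations and compact sets of initial conditions. The simulations of [3], however, use Gaussian noise, which is unbounded. This raises two questions. How reliable can the hysteresis controller be under such noise? And how much could be gained from a different logic, from more modes, or from the coupling between rotation and translation?

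One might expect fast sampling to settle the matter, since the number of independent readings per second then grows without bound. We show that a finite logic can exploit very little of this information.

### *Contributions*

The results concern kinematic controllers with $N$ modes and no other memory, mean angular velocity at most $\bar\omega$, and mean-square twist at most $M^2$. Failure means an attitude error of at least $\varphi$ at time $t$.

1. Every fixed controller of this kind fails from some initial condition with probability tending to one as $\tau\to0$, however small the noise variance (Theorem 1).

2. Let $F_N^*$ be the least worst-case failure probability when the controller may be tuned to $\tau$ and $t$. For $N\ge2$ and $M>\bar\omega\sqrt{1+3\sigma^2}$, Theorems 5 and 8 give
$$\lim_{t\to\infty}\ \lim_{\tau\to0}\ \frac{\log(1/F_N^*)}{t\sqrt{2\log(1/\tau)}}=\frac{(N-1)\bar\omega}{2\sigma},\tag{1}$$
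where the inner limit may be read as either $\liminf$ or $\limsup$. In this sense, retuned hysteresis is optimal among all two-mode controllers, and each further mode adds the same amount to the rate.

3. The worst case in (1) ranges over all positions, and this is essential. On a bounded set of initial positions, two modes achieve an arbitrarily large rate if $M$ is large enough (Theorem 10). Hence the non-compactness of the pose group, stressed in [3], separates global from semiglobal reliability.

We know of no earlier lower bound on the failure probability of hybrid attitude or pose control that covers all finite logics.

### *Notation*

Pure imaginary quaternions are identified with vectors of $\mathbb R^3$, and dual quaternions are underlined.

| Symbol | Meaning |
|---|---|
| $\mathcal S^3$ | unit quaternions $q=\eta+\mu$, with real part $\eta$ and imaginary part $\mu$ |
| $\mathcal X$ | $\mathcal S^3\times\mathbb R^3\subset\mathbb R^7$, with its product volume $dx$ |
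| $L,\ n,\ K$ | $\sqrt{2\log(1/\tau)},\ \ N-1,\ \ \lceil t/\tau\rceil$ |
| $Q(s)$ | probability that a standard normal variable exceeds $s$ |
| $A(z)$ | $\operatorname{artanh}z$ |
| $\mathrm E_k$ | expectation given the past, just before the $k$th reading |
| $\operatorname{sat}$ | projection of $\mathbb R^3$ onto a ball centered at the origin |
| $c,\ C$ | positive constants independent of $\tau$, which may change from line to line |

## 2. Preliminaries

This section describes the sampled closed loop and shows that Gaussian noise restores the topological obstruction.

### 2.1. Dual quaternions and sampled rigid motion

A pose $x=(q,p)\in\mathcal X$, with $p$ in the inertial frame, corresponds to the unit dual quaternion $\underline q=q+\frac{\varepsilon}{2}pq$, where $\varepsilon^2=0$. For a body twist $\underline\omega=\omega+\varepsilon v$, the kinematics $\dot{\underline q}=\frac12\underline q\,\underline\omega$ read
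$$\dot q=\tfrac12q\omega,\qquad \dot p=qvq^*.$$

Holding a twist for time $\tau$ multiplies $\underline q$ on the right by $\exp(\tau\underline\omega/2)$. This map has the form $(q,p)\mapsto(qa,\,p+quq^*)$, with $a\in\mathcal S^3$ and $u\in\mathbb R^3$ determined by $\tau\underline\omega$. It is therefore a bijection of $\mathcal X$ that preserves $dx$. Writing $\|\underline\omega\|^2=\|\omega\|^2+\|v\|^2$, Taylor's formula shows that the increment $\Delta$ of $x$ satisfies
$$\|\Delta\|\le\tau\|\underline\omega\|,\qquad \big\|\Delta-\tau\big(\tfrac12q\omega,\;qvq^*\big)\big\|\le\tau^2\|\underline\omega\|^2.\tag{2}$$

### 2.2. Finite-mode controllers

At time $k\tau$ the controller receives
$$y_k=(\hat q_k,\hat p_k)=(q_k+\sigma\xi_k',\ p_k+\sigma_p\xi_k'').$$
Here $\sigma,\sigma_p>0$ are fixed, and the $\xi_k=(\xi'_k,\xi''_k)$ are independent standard normal vectors in $\mathbb R^7$. We write $\hat q=\hat\eta+\hat\mu$. The density $f(y|x)$ of a reading is defined for every $x\in\mathbb R^7$.

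An *$N$-mode controller* has a mode $j_k\in\{0,\dots,n\}$ and is given by Borel maps
$$j_{k+1}=G(j_k,y_k,s_k),\qquad \underline\omega_k=\Omega(j_k,y_k,s_k).$$
The $s_k$ are independent uniform random variables, so randomized logics are allowed. Controllers that normalize $\hat q$ or discard its sign are special cases. We denote by $P_{ij}(x)$ the probability that $G(i,y,s)=j$ when $y$ has density $f(\cdot|x)$.

The controller is *admissible* if, at every pose and in every mode,
$$\|\mathrm E\,\omega\|\le\bar\omega,\qquad \mathrm E\|\underline\omega\|^2\le M^2.\tag{3}$$
This includes saturated laws as well as laws that are linear in $\hat q$.

The controller is *triangular* if $G$ and $\omega$ ignore $\hat p$. Its attitude is then unaffected by $v$. Consequently, for triangular controllers the lower bounds below need (3) only with $v$ replaced by zero.

Fix $\varphi\in(0,\pi)$ and $t>0$. The poses with attitude error at least $\varphi$ form the set
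$$B=\{x\in\mathcal X:\ |\eta|\le\cos(\varphi/2)\}.$$
The *failure probability* $F$ of a controller is the supremum of $\Pr(x_K\in B)$ over all initial poses and modes. We write $F_R$ for the supremum restricted to $\|p_0\|\le R$, and $F_N^*$ for the infimum of $F$ over admissible $N$-mode controllers. Triangular controllers have $F_R=F$.

We will use the following consequence of Doob's inequality. Let $u_k$ be an adapted process with $\mathrm E\|u_{k+1}-u_k\|^2\le C\tau^2$. Then its *martingale part* $Z_k=\sum_{i<k}(u_{i+1}-\mathrm E_iu_{i+1})$ satisfies
$$\Pr\Big(\max_{k\le K}\|Z_k\|>\epsilon\Big)=O(\tau)\quad\text{for each fixed }\epsilon>0.\tag{4}$$

### 2.3. Topological constraint under Gaussian noise

The first result is a stochastic counterpart of [3, Theorem 1] that also applies to hybrid controllers. The averaging step in its proof is standard [7].

**Theorem 1.** *Consider an admissible $N$-mode controller that does not depend on $\tau$. For every $t>0$ there are an initial mode and an initial pose with $p_0=0$ such that $\Pr(x_K\in B)=1-O(\tau)$ as $\tau\to0$.*

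*Proof.* Let $b_i(x)$ be the mean of $(\frac12q\omega,qvq^*)$ at pose $x$ in mode $i$. The functions $P_{ij}$ and $b_i$ are smooth, because they are built from Gaussian convolutions. Each $b_i$ is bounded and tangent to $\mathcal X$.

Since $f>0$, each $P_{ij}$ is either identically zero or everywhere positive. We can therefore restrict the modes to a closed communicating class that does not depend on $x$. On this class the stationary law $\pi(x)$ is unique and smooth. Put $b=\sum_i\pi_ib_i$. The linear system
$$\chi_i-\sum_jP_{ij}\chi_j=b_i-b,\qquad\sum_i\pi_i\chi_i=0$$
has a unique solution, which is smooth in $x$.

The bounded field $b$ has a complete flow $\Phi_s$. The map sending $q_0$ to the attitude of $\Phi_t(q_0,0)$ is homotopic to the identity of $\mathcal S^3$, so it is onto. Choose $q_0$ such that $\bar x(s)=\Phi_s(q_0,0)$ has $\eta=0$ at $s=t$.

Let $\mathcal U$ be the closed unit neighborhood of $\bar x([0,t+1])$. Cut off the $\chi_i$ smoothly outside $\mathcal U$, and put $u_k=x_k+\tau\chi_{j_k}(x_k)$. By (2) and (3), estimate (4) applies to $u_k$. Whenever $x_k\in\mathcal U$,
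$$\mathrm E_k(u_{k+1}-u_k)=\tau\Big(b_{j_k}+\sum_jP_{j_kj}\chi_j-\chi_{j_k}\Big)(x_k)+O(\tau^2)=\tau b(x_k)+O(\tau^2).$$
Hence $x_k=x_0+\tau\sum_{i<k}b(x_i)+Z_k+O(\tau)$ for $k\le K$, up to and including the first exit from $\mathcal U$. For these $k$, Gronwall's inequality gives
$$\|x_k-\bar x(k\tau)\|\le C\Big(\tau+\max_{i\le K}\|Z_i\|\Big).\tag{5}$$
By (4), with probability $1-O(\tau)$ there is no exit and $|\eta_K|\le\cos(\varphi/2)$. ∎

**Remark 2.** The obstruction is global. The memoryless law $\omega=-\bar\omega\hat\mu$ averages to $\dot\eta=\frac{\bar\omega}{2}(1-\eta^2)$, and $A(\cos(\varphi/2))=\log\cot(\varphi/4)$. By (4) and (5), its failure probability from the hemisphere $\eta\ge0$ is $O(\tau)$ as soon as $\bar\omega t>2\log\cot(\varphi/4)$.

## 3. Prior work on hysteresis and finite memory

The controller of [3] is
$$\underline\omega=-k_1h\mu-\varepsilon k_2\eta\mu',\qquad h\mapsto-h\ \text{ when }\ h\eta\le-\delta,\tag{6}$$
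where $h\in\{\pm1\}$, $\delta\in(0,1)$, and $\mu'$ is the imaginary part of the dual component of $\underline q$. It is triangular. Fed with our readings, it leaves mode $h$ with probability $Q((\delta+h\eta)/\sigma)$ per sample. The averaged equation of Theorem 1 is then
$$\dot\eta=\frac{k_1}{2}(1-\eta^2)\,\frac{Q((\delta-\eta)/\sigma)-Q((\delta+\eta)/\sigma)}{Q((\delta-\eta)/\sigma)+Q((\delta+\eta)/\sigma)}.$$
The same equation results if only $\eta$ is noisy, as in the simulations of [3]. The noise smooths the relay, much as dither does [8], and $\eta=0$ becomes an equilibrium. This is consistent with the guarantees of [2, 3], which assume bounded noise.

Theorem 1 does not cover designs that change with $\tau$. The closest quantitative results on such designs come from statistics. Hellman and Cover [9] found the least error of an $N$-state test between two hypotheses. The factor $N-1$ and the counter with sticky end states are their ideas. Finite sample sizes were studied in [10], and the scale $\exp(-c\sqrt{\log K})$ for two-state tests on $K$ Gaussian samples goes back to that line of work. Leighton and Rivest [11] used the Markov chain tree theorem to prove lower bounds. See [12] for a survey.

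In those problems the unknown parameter is constant. Here it is a pose that the controller moves, so the plant itself can serve as memory. We handle this with a closed-loop version of the Hatano–Sasa identity from statistical physics [13]. A different density argument gives lower bounds for the control of linear systems in [14].

## 4. A lower bound for every finite-mode controller

In this section, constants may depend on $N,\bar\omega,M,\sigma,\sigma_p,\varphi$ and $t$, but not on the controller. The first lemma limits how quickly the stationary weights of the logic can vary with the pose.

**Lemma 3.** *Suppose that $\ell\ge1$ and $P_{ij}(x)\ge e^{-\ell^2/2}$ for all $i,j$ and all $x\in\mathbb R^7$. Then there are bounded, smooth, positive functions $w_j$ on $\mathbb R^7$ such that $\sum_iw_iP_{ij}=w_j$ and*
$$\|\nabla_q\log w_j\|\le n\ell/\sigma,\qquad\|\nabla_p\log w_j\|\le n\ell/\sigma_p,\tag{7}$$
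$$-C\le\partial_u^2\log w_j\le C\ell^2\quad\text{for every unit vector }u\in\mathbb R^7.\tag{8}$$

*Proof.* Rescale the coordinates so that $\sigma=\sigma_p=1$. Each $P=P_{ij}$ has the form $P(x)=\mathrm E\,g(x+\xi)$ with $0\le g\le1$. Let $\tilde{\mathrm E}$ be expectation under the law of $\xi$ reweighted by $g(x+\xi)/P(x)$, and put $\zeta=u\cdot\xi$. Differentiating the Gaussian kernel gives
$$\partial_u\log P=\tilde{\mathrm E}\zeta,\qquad\partial_u^2\log P=\tilde{\mathrm E}\zeta^2-(\tilde{\mathrm E}\zeta)^2-1.$$
The weight is at most $e^{\ell^2/2}$, so Jensen's inequality yields
$$e^{\pm\ell\tilde{\mathrm E}\zeta}\le e^{\ell^2/2}\,\mathrm Ee^{\pm\ell\zeta}=e^{\ell^2},\qquad e^{\tilde{\mathrm E}\zeta^2/4}\le e^{\ell^2/2}\,\mathrm Ee^{\zeta^2/4}=\sqrt2\,e^{\ell^2/2}.$$
Thus $|\partial_u\log P|\le\ell$ and $-1\le\partial_u^2\log P\le2\ell^2+1$.

Take for $w_j$ the tree weights of Theorem 12 in the Appendix. Then $w_j=\sum_Te^{\Lambda_T}$, where each $\Lambda_T$ is a sum of $n$ logarithms of transition probabilities. With weights $e^{\Lambda_T}/w_j$, the derivative $\partial_u\log w_j$ is the mean of $\partial_u\Lambda_T$. The second derivative is the mean of $\partial_u^2\Lambda_T$ plus the variance of $\partial_u\Lambda_T$. Undoing the rescaling gives (7) and (8). ∎

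The next lemma is an exact identity for the closed loop.

**Lemma 4.** *Let $m_j(x)>0$ be a probability density on $\mathcal X\times\{0,\dots,n\}$ such that $\sum_im_i(x)P_{ij}(x)=m_j(x)$ for all $x$ and $j$. Draw $(x_0,j_0)$ from $m$, and define*
$$X_k=\log\frac{m_{j_k}(x_{k+1})\,f(y_k|x_{k+1})}{m_{j_k}(x_k)\,f(y_k|x_k)},\qquad S_k=\sum_{i<k}X_i.$$
*Then, for every $k$ and every Borel function $g\ge0$,*
$$\mathrm E\big[e^{S_k}g(x_k,j_k)\big]=\sum_j\int_{\mathcal X}g(x,j)\,m_j(x)\,dx.\tag{9}$$

*Proof.* Let $(\mathcal Tg)(x,i)$ be the expectation of $e^{X_0}g(x_1,j_1)$ from the initial condition $(x,i)$. By the Markov property and induction on $k$, it suffices to show that $\mathcal T$ preserves integrals against $m$.

Let $x^+$ be the pose reached from $x$ under the twist $\Omega(i,y,s)$. The denominator in $e^{X_0}$ cancels, so
$$\sum_i\int(\mathcal Tg)(x,i)\,m_i(x)\,dx=\sum_i\iiint m_i(x^+)f(y|x^+)\,g\big(x^+,G(i,y,s)\big)\,dx\,dy\,ds.$$
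For fixed $(i,y,s)$, the bijection $x\mapsto x^+$ preserves volume. By Tonelli's theorem we may therefore replace $x^+$ by $x$. Integrating over $y$ and $s$ leaves $\sum_{i,j}\int m_iP_{ij}\,g(\cdot,j)\,dx$, which equals the right-hand side of (9). ∎

**Theorem 5.** *Let $N\ge1$. There are $C,\tau_0>0$ such that, for $\tau<\tau_0$, every admissible $N$-mode controller satisfies*
$$F\ge\exp\Big(-(N-1)\frac{\bar\omega t+\varphi}{2\sigma}\,L-CL^{3/4}\Big).\tag{10}$$

*Proof.* We choose an initial law $m$ for which $m(B)$ is not too small and $S_K$ is rarely large, and then apply (9).

*Step 1: regularizing the controller.* Put $\kappa=\tau e^{-L^{3/2}}$ and make two changes at each sample. Replace the twist by zero if its norm exceeds $\tau^{-2/3}$. Independently, with probability $\kappa$, draw the next mode uniformly.

When driven by the same noise, the original and modified loops agree up to sample $K$, except with probability at most
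$$K(M^2\tau^{4/3}+\kappa)\le Ce^{-L^{3/2}}.$$
This is negligible compared with the right-hand side of (10), so it suffices to treat the modified controller.

Now $P_{ij}\ge\kappa/N$ on $\mathbb R^7$, and Lemma 3 applies with
$$\ell=\sqrt{2\log(N/\kappa)}=L+O(L^{1/2}).$$
The truncation changes $\mathrm E\,\omega$ by at most $M^2\tau^{2/3}$. By (2) and (3), the increment $\Delta_k=x_{k+1}-x_k$ satisfies
$$\|\Delta_k\|\le\tau^{1/3},\qquad\mathrm E_k\|\Delta_k\|^2\le M^2\tau^2,\qquad\|\mathrm E_k(q_{k+1}-q_k)\|\le\tfrac12\bar\omega\tau+C\tau^{5/3}.\tag{11}$$

*Step 2: choosing the initial law.* Let $\bar w$ be the supremum of $w_j(x)$ over $x\in\mathcal X$ and all $j$. Choose $(q^\star,p^\star)\in\mathcal X$ and $j^\star$ at which the value is at least $\bar w/2$. Define
$$m_j(x)=I^{-1}e^{-\|p-p^\star\|}\,w_j(x),$$
where $I\le C\bar w$ is the normalizing constant. This density satisfies the hypothesis of Lemma 4.

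The set $B$ contains a point $(q^\circ,p^\star)$ with $\|q^\circ-q^\star\|\le\varphi/2$. The part of $B$ within distance $1/L$ of that point has volume at least $cL^{-6}$. On this part, (7) gives $w_{j^\star}\ge c\,\bar w\,e^{-n\ell\varphi/(2\sigma)}$. Therefore $I\ge\bar we^{-CL}$, and the initial probability of $B$ satisfies
$$m(B)\ge\exp\Big(-\frac{n\varphi}{2\sigma}L-CL^{1/2}\Big).\tag{12}$$

Let $\mathcal D$ be the set of pairs $(x,j)$ with $w_j(x)<\bar we^{-L^{3/2}}$. Then $m(\mathcal D)\le e^{CL-L^{3/2}}$. If $(x,j)\notin\mathcal D$, the definition of $\bar w$ and the lower bound in (8) give
$$L^{3/2}\ge\log\frac{w_j(q,p+u)}{w_j(q,p)}\ge u\cdot\nabla_p\log w_j(x)-C\|u\|^2\quad\text{for all }u\in\mathbb R^3.$$
Maximizing over $u$ yields
$$\|\nabla_p\log w_j(x)\|\le CL^{3/4}\quad\text{outside }\mathcal D.\tag{13}$$

*Step 3: estimating one sample.* The factors $f$ and $e^{-\|p-p^\star\|}$ contribute at most $C\|\Delta_k\|(1+\|\xi_k\|)$ to $|X_k|$. Together with (7), this gives
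$$|X_k|\le C\|\Delta_k\|(L+\|\xi_k\|).$$
Using $e^{2s}\le1+2se^{2s}$, the first two bounds in (11), and the Cauchy–Schwarz inequality, we obtain
$$\mathrm E_ke^{2|X_k|}\le1+C\tau L,\qquad\mathrm E_kX_k^2\le C\tau^{4/3}L^2.\tag{14}$$

The upper bound in (8) also gives
$$X_k\le\nabla\log w_{j_k}(x_k)\cdot\Delta_k+CL^2\|\Delta_k\|^2+C\|\Delta_k\|(1+\|\xi_k\|).$$
The gradient is determined before the $k$th reading. Hence (7), (11) and (13) imply
$$\mathrm E_kX_k\le\tau\Big(\frac{n\bar\omega}{2\sigma}L+CL^{3/4}+CL\,\mathbf 1_{\mathcal D}(x_k,j_k)\Big).\tag{15}$$

*Step 4: summing over the samples.* By (14), $\mathrm Ee^{2|S_k|}\le e^{CL}$ for $k\le K$. The Cauchy–Schwarz inequality and (9) give
$$\Pr\big((x_k,j_k)\in\mathcal D\big)^2\le m(\mathcal D)\,\mathrm Ee^{-S_k}\le e^{CL-L^{3/2}}.$$
By Markov's inequality, $\tau\sum_{k<K}\mathbf 1_{\mathcal D}(x_k,j_k)$ exceeds $1/L$ with probability at most $e^{CL-L^{3/2}/2}$. By (14) and Chebyshev's inequality, $\sum_{k<K}(X_k-\mathrm E_kX_k)$ exceeds $1$ with probability at most $C\tau^{1/3}L^2$.

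Summing (15), we conclude that for small $\tau$,
$$\Pr(S_K>\bar S)\le e^{-L^{3/2}/3},\qquad\text{where }\ \bar S=\frac{n\bar\omega t}{2\sigma}L+CL^{3/4}.$$
A final use of (9) and the Cauchy–Schwarz inequality gives
$$m(B)=\mathrm E\big[e^{S_K}\mathbf 1_B(x_K)\big]\le e^{\bar S}\Pr(x_K\in B)+e^{CL-L^{3/2}/6}.$$
By (12), the last term is at most $m(B)/2$ for small $\tau$. Thus $\Pr(x_K\in B)\ge\frac12e^{-\bar S}m(B)$. This probability is an average over initial conditions, so it is at most $F$, and (10) follows. ∎

**Remark 6.** The two factors of $\mathcal X$ play different roles. Since $\mathcal S^3$ has finite volume and no boundary, $m$ needs no cutoff in attitude. This is what fails on the hemisphere of Remark 2. The factor $\mathbb R^3$ enters through (13): somewhere in space, the weights of all likely modes are nearly insensitive to position. For this reason neither $M$ nor $\sigma_p$ appears in the leading term of (10).

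## 5. Kinematic hybrid control law with the optimal rate

We now construct controllers that match Theorem 5. The construction is stated for a general switching statistic, because a second statistic is needed in Section 6.

Let $N\ge2$. Let $\psi$ be a smooth odd function on $[-1,1]$ that is positive on $(0,1]$, with $\lambda=\psi'(0)>0$. Let $\hat\psi$ be a function of the reading which, given the pose, has law $\mathcal N(\psi(\eta),1)$ and is independent of $\hat\mu$. The basic choice is $\hat\psi=\hat\eta/\sigma$, for which $\lambda=1/\sigma$.

The end modes $0$ and $n$ carry the signs $h=-1$ and $h=1$, respectively. For a parameter $d>0$, the *counter* operates as follows.

- In an end mode, if $h\hat\psi\le-(L+d)$, it moves to the adjacent mode and sets $\omega=0$. Otherwise it keeps its mode and sets $\omega=-\bar\omega h\hat\mu$.
- In an interior mode, it sets $\omega=0$. It moves up one mode if $\hat\psi\ge L-d$, moves down one mode if $\hat\psi\le-(L-d)$, and otherwise keeps its mode.

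To select $d$, fix $\theta\in(0,n\lambda)$ and $\lambda'\in(\theta/n,\lambda)$. Every sufficiently small $a_0>0$ satisfies
$$\psi(a)>\lambda'\min(a,a_0)\ \text{ on }(0,1],\qquad\theta A(a)\le n\lambda'a\ \text{ on }[0,a_0].$$
Fix such an $a_0$ and put $d=\lambda'a_0$. Then
$$\psi(a)>d\quad\text{for }a\in[a_0,1],\tag{16}$$
$$2\theta A(\min(a,a_0))<d+(2n-1)\psi(a)\quad\text{for }a\in[0,1].\tag{17}$$
By compactness, both inequalities hold with a uniform margin. Put
$$\gamma=\theta\bar\omega/2,\qquad J=\theta\big(\log\cot(\varphi/4)+A(a_0)\big).$$

**Lemma 7.** *For small $\tau$ there is a function $V(\eta,j)\in[0,4]$, at least $e^{-JL}$ on $B$, such that the counter satisfies*
$$\mathrm E_kV_{k+1}\le\big(1-\tau(\gamma L-1)\big)V_k+C\tau^2L^2,\tag{18}$$
*where $V_k=V(\eta_k,j_k)$. If $N=2$, there is $\epsilon_0>0$, independent of $\tau$, such that (18) also holds at every sample at which the mean of $\hat\psi$ is within $\epsilon_0$ of $\psi(\eta)$.*

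*Proof.* We repeatedly use the Gaussian tail estimate
$$c\,\tau e^{-Ls}/L\le Q(L+s)\le C\,\tau e^{-Ls}/L,\tag{19}$$
which holds uniformly for bounded $s$.

*Definition of $V$.* Let
$$U(z)=\exp\big(-\theta L\,|A(z)+A(a_0)|\big),\qquad U(\pm1)=0.$$
With $a=|\eta|$, we have $U(-a)=\Gamma U(a)$, where $\Gamma=\exp\big(2\theta LA(\min(a,a_0))\big)$.

In an end mode, put $V=U(h\eta)$. Call the end with $h\eta=a$ the *near end*, choosing mode $n$ if $\eta=0$. Call the other end the *far end*.

An interior mode steps toward the near end with probability $\alpha=Q(L-d-\psi(a))$, and toward the far end with probability $\beta=Q(L-d+\psi(a))$. Their ratio satisfies
$$\varrho=\beta/\alpha\le\min\big(1,\;Ce^{-2L\psi(a)}\big).$$
For the interior mode at distance $i$ from the near end, put
$$V=U(a)\big(u_i+\Gamma\varrho^{\,n-i}u_{n-i}\big),\qquad u_i=2-2^{-i}.\tag{20}$$
At $i=0$ and $i=n$, this formula is an upper bound for the actual end values. In every mode, $U(a)\le V\le4U(-a)$. This gives the stated bounds on $V$.

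*Interior modes.* The attitude does not move. For $1\le i\le n-1$,
$$\alpha(u_{i-1}-u_i)+\beta(u_{i+1}-u_i)\le-\alpha2^{-i-1}.$$
With $l=n-i$, the expected change of $\varrho^lu_l$ is
$$\varrho^l\big[\alpha(u_{l-1}-u_l)+\beta(u_{l+1}-u_l)\big]\le-\alpha2^{-l-1}\varrho^l.$$
Hence $\mathrm E_kV_{k+1}\le(1-2^{-n-1}\alpha)V_k$. Since $\alpha\ge c\,\tau e^{Ld}/L$, this implies (18).

*Rotation in an end mode.* Put $z=h\eta$. On each side of $-a_0$, the function $U$ is the power $\theta L/2$ of a fixed smooth function with values in $[0,1]$. Thus $|U'|\le CL$ and $|U''|\le CL^2$ on each side. The derivative jumps downward at $-a_0$, so $U(z)-CL^2z^2$ is concave on $[-1,1]$. Using the right derivative at $-a_0$,
$$(1-z^2)U'(z)=\mp\theta L\,U(z).$$
Here and below, the upper sign applies when $z\ge-a_0$, and the lower sign otherwise.

The jump decision is independent of $\hat\mu$. Given that no jump occurs, (2) shows that the increment of $z$ has mean $\frac12\tau\bar\omega(1-z^2)+O(\tau^2)$ and mean square $O(\tau^2)$. By the concavity above, the conditional mean of $V_{k+1}$ is then at most $(1\mp\tau\gamma L)V_k+C\tau^2L^2$.

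*Jumps from an end mode.* A jump has probability $r=Q(L+d+\psi(z))$. Let $V^+$ be the value of $V$ after it. For small $\tau$,
$$\mathrm E_kV_{k+1}\le(1\mp\tau\gamma L)V_k+r\big(V^+-\tfrac34V_k\big)+C\tau^2L^2.\tag{21}$$

At the near end, the upper sign applies, and (20) gives $V^+\le(2+2\Gamma\varrho^{n-1})V_k$. By (17) and (19), $rV^+\le\tau e^{-cL}V_k$, and (18) follows.

At the far end, (20) gives $V^+\le(2/\Gamma+2\varrho)V_k\le4V_k$. There are three cases.

1. Suppose $\psi(a)\le d/2$. Then $a<a_0$ by (16), so the upper sign applies. By (19), $rV^+\le\tau e^{-cL}V_k$.
2. Suppose $\psi(a)>d/2$ and $a\le a_0$. The upper sign applies, and $a$ is bounded away from zero. Hence $V^+\le V_k/2$ for small $\tau$, and the jump term in (21) is nonpositive.
3. Suppose $a>a_0$. Again $V^+\le V_k/2$, and (16) gives $r\ge\tau e^{cL}$. The jump term is therefore at most $-2\tau\gamma LV_k$, which compensates for the lower sign.

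Each case gives (18).

Finally, if $N=2$ there are no interior modes, and the mean of $\hat\psi$ enters the evolution only through $r$. Every estimate of $r$ above has a margin $e^{cL}$, so it survives a sufficiently small shift of that mean. ∎

We complete the controller with the translation law
$$v=-k_2\,\hat q^*\operatorname{sat}(\hat p)\,\hat q,\qquad k_2>0.\tag{22}$$
For a pure quaternion $u$, the sum of $e^*ue$ over the four basis quaternions $e$ vanishes. Thus $\mathrm E[\hat q^*u\hat q]=q^*uq$, and in every mode the averaged translation obeys
$$\dot p=-k_2\,\mathrm E\operatorname{sat}(p+\sigma_p\xi'').$$
The right-hand side is globally Lipschitz. It is also a negative multiple of $p$, by symmetry and the monotonicity of the projection. The origin is therefore globally asymptotically stable for this equation. By (4) and Gronwall's inequality, $p_k$ follows its solution up to time $t$, within any fixed tolerance, with probability $1-O(\tau)$.

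**Theorem 8.** *Let $N\ge2$ and $M>\bar\omega\sqrt{1+3\sigma^2}$. For every $t>0$ and $\varphi\in(0,\pi)$,*
$$(N-1)\frac{\bar\omega t-2\log\cot(\varphi/4)}{2\sigma}\le\liminf_{\tau\to0}\frac{\log(1/F_N^*)}{L}\le\limsup_{\tau\to0}\frac{\log(1/F_N^*)}{L}\le(N-1)\frac{\bar\omega t+\varphi}{2\sigma}.$$
*In particular, (1) holds. The left inequality is obtained with deterministic triangular counters.*

*Proof.* The right inequality is Theorem 5. For the left one, use the counter with $\hat\psi=\hat\eta/\sigma$ and the law (22). It has $\|\mathrm E\,\omega\|\le\bar\omega$ and $\mathrm E\|\omega\|^2\le\bar\omega^2(1+3\sigma^2)$, so it is admissible for small $k_2$.

Iterating (18) and applying Markov's inequality gives
$$F\le e^{JL}\big(4e^{-(\gamma L-1)t}+C\tau L^2\big).$$
Since $\tau=e^{-L^2/2}$, the second term is negligible, and $\liminf L^{-1}\log(1/F)\ge\gamma t-J$. Now let $\theta\uparrow n/\sigma$ and $a_0\downarrow0$. ∎

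**Remark 9.** For $N=2$, the counter is the attitude law of (6) with $k_1=\bar\omega$, with rotation paused on samples that trigger a jump, and with
$$\delta=\sigma\sqrt{2\log(1/\tau)}+\sigma d.$$
The first term is roughly the largest noise value seen per unit time. For $\sigma=0.1$ and $\tau=10^{-3}$, it is about $0.37$. As $\tau\to0$ with $\sigma$ fixed, this threshold eventually leaves the range $(0,1)$ allowed in [3]. The construction therefore relies on readings that have not been normalized.

## 6. Coupled control from bounded initial positions

For triangular controllers, Theorem 5 holds even with $p_0=0$. The following example shows that, for general controllers, $F$ cannot be replaced by $F_R$. The body is made to translate as it rotates, so that the position sensor acts as a second attitude sensor.

**Theorem 10.** *Fix $\bar\omega,\sigma,\sigma_p$ and $\varphi$. For every $R,\gamma>0$ there are $M,C_0>0$ and a family of deterministic admissible two-mode controllers, indexed by $\tau$, such that*
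$$\liminf_{\tau\to0}\frac{\log(1/F_R)}{L}\ge\gamma t-C_0\quad\text{for all }t>0.$$

*Proof.* Put $\theta=2\gamma/\bar\omega$. Choose $\nu\ge1$ so large that $\lambda=(\sigma^{-2}+\nu^2\sigma_p^{-2})^{1/2}$ exceeds $\theta$. Let $\hat\imath$ be the first basis vector of $\mathbb R^3$, and define
$$g(\eta)=\nu\eta(1-\eta^2),\qquad\tilde p=p-g(\eta)\hat\imath,$$
$$\hat\psi=\frac1\lambda\Big(\frac{\hat\eta}{\sigma^2}+\frac{\nu\,\hat p\cdot\hat\imath}{\sigma_p^2}\Big),\qquad\psi(\eta)=\frac1\lambda\Big(\frac{\eta}{\sigma^2}+\frac{\nu g(\eta)}{\sigma_p^2}\Big).$$
The function $\psi$ is odd and positive on $(0,1]$, with $\psi'(0)=\lambda$. Given the pose, $\hat\psi$ is Gaussian with variance one and independent of $\hat\mu$. Its mean differs from $\psi(\eta)$ by at most $C\|\tilde p\|$.

Use the two-mode counter with this statistic. By Lemma 7, there is $\epsilon\in(0,1/4)$ such that (18) holds whenever $\|\tilde p_k\|\le4\epsilon$.

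It remains to make $\tilde p$ small. Gaussian smoothing changes a polynomial only by terms of lower degree, so it is invertible on polynomials. There are therefore polynomial maps $\Pi_{\pm1}:\mathbb R^4\to\mathbb R^3$ with
$$\mathrm E\,\Pi_h(\hat q)=\Big(g(\eta)+\tfrac12h\bar\omega(1-\eta^2)g'(\eta)\Big)\,q^*\hat\imath\,q.$$
Set
$$v=\Pi_h(\hat q)-\hat q^*\operatorname{sat}(\hat p)\,\hat q.$$
Choose the saturation radius so large that $\|\mathrm E\operatorname{sat}(\hat p)-p\|\le\epsilon/2$ whenever $\|p\|\le R+2\nu+1$. This controller satisfies (3) for some $M$ independent of $\tau$ and $t$.

As long as $\|\tilde p_k\|\le R+\nu+1$, the jump probability tends to zero uniformly with $\tau$. By (2), for small $\tau$,
$$\mathrm E_k(\tilde p_{k+1}-\tilde p_k)=\tau(-\tilde p_k+\rho_k),\qquad\|\rho_k\|\le\epsilon.$$
If $Z_k$ is the martingale part of $\tilde p_k$, then
$$\tilde p_{k+1}-Z_{k+1}=(1-\tau)(\tilde p_k-Z_k)+\tau(\rho_k-Z_k).$$
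By (4), $\max_{k\le K}\|Z_k\|\le\epsilon$ with probability $1-O(\tau)$. On this event, induction gives
$$\|\tilde p_k\|\le(R+\nu)e^{-k\tau}+3\epsilon\quad\text{for }k\le K.\tag{23}$$
In particular, $\|\tilde p_k\|\le4\epsilon$ from the time $t_0=\log((R+\nu)/\epsilon)$ onward.

For $t>t_0$, iterate (18) from sample $\lceil t_0/\tau\rceil$, replacing $V$ by zero once the condition $\|\tilde p_k\|\le4\epsilon$ has failed. This gives
$$F_R\le e^{JL}\big(4e^{-(\gamma L-1)(t-t_0-\tau)}+C\tau L^2\big)+O(\tau).$$
The claim follows with $C_0=\gamma t_0+J$. For $t\le t_0$ it is trivial. ∎

Since $g(\pm1)=0$, estimate (23) also shows that the position comes close to the origin when the attitude settles.

**Remark 11.** The restriction to finite memory cannot be dropped from Theorems 1 and 5. Apply the attitude law of (6), with $k_1=\bar\omega$ and $\delta=1/2$, but drive the hysteresis by the filter
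$$\zeta_{k+1}=\zeta_k+k_f\tau(\hat\eta_k-\zeta_k),\qquad|\zeta_0|\le1.$$
For a large fixed $k_f$, the argument for (23) gives $|\zeta_k-\eta_k|\le1/8$ between times $1$ and $t$, with probability $1-O(\tau)$. On that interval, $h\eta\ge-5/8$ after each mode update, and a jump leaves $h\eta\ge3/8$. Between jumps, $h\eta$ follows $\dot z=\frac{\bar\omega}{2}(1-z^2)$ within any fixed tolerance, by (4) and Gronwall's inequality. At most one jump can therefore occur on the interval. Hence the failure probability is $O(\tau)$ for every sufficiently large fixed $t$.

## 7. Conclusion

This paper determined the best rate at which a finite logic can make global kinematic pose stabilization reliable under Gaussian noise, in the limit of fast sampling and under the constraints (3). With a sufficient mean-square budget, the rate is $(N-1)\bar\omega/(2\sigma)$. Once its threshold is retuned, the hysteresis logic of [2, 3] cannot be improved in this rate by any two-mode design. The rate can be raised by adding modes, by adding a real-valued filter state, or by coupling in the translation when the initial position is bounded.

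Two questions remain open. The bounds of Theorem 8 differ by a term independent of $t$, so the exact exponent at a finite time is not determined. We also have no lower bound on $F_R$ for controllers that are both coupled and retuned with $\tau$.

## Appendix

**Theorem 12** (Markov chain tree theorem, see [11]). *Let $P$ be an $N\times N$ stochastic matrix with positive entries. For each state $j$, let*
$$w_j=\sum_T\ \prod_{(i\to i')\in T}P_{ii'},$$
*where $T$ ranges over the spanning trees on the $N$ states whose $N-1$ edges are directed toward $j$. Then $\sum_iw_iP_{ij}=w_j$ for every $j$.*
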